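# Domain Constraints Can Save Infinitely Many Dimensions in Convex Calibrated Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex calibration dimension of a prediction task is the least number of scores on which a convex calibrated surrogate loss can operate. Two versions of this notion are in use. The *constrained* version lets the scores range over any convex set, whereas the *unconstrained* version requires a finite loss on all of $\mathbb R^d$. Cao et al. [2026] proved that the two agree in dimension one for finite tasks. We show that, once there are infinitely many predictions, they can be arbitrarily far apart in dimension two. The log-wealth loss for betting on a point of the unit circle is a 2-dimensional convex loss, yet no finite-dimensional unconstrained convex surrogate is calibrated for it on all finitely supported distributions. For every $K\ge3$, we also construct a bounded loss with $K$ labels whose constrained dimension is 2 and whose unconstrained dimension lies between $K/2$ and $K-1$. For surrogates that are bounded below, the linear gap persists with countably many predictions. The proofs rest on a new lower bound that counts nested *barrier labels*. Dimension two is the first at which a gap can occur, provided that surrogates may be unbounded below. The case of finitely many predictions remains open.

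## 1 Introduction

A surrogate loss replaces a target loss by a convex function of a score vector, which a link then converts into a prediction. The length of this vector is the number of outputs that a model must learn. Its minimum over all convex calibrated surrogates is the *convex calibration dimension*.

This definition involves a choice of domain. Ramaswamy and Agarwal [2016] allow the scores to lie in any convex set, while Finocchiaro et al. [2020, 2021] take them in $\mathbb R^d$. The second convention matches common practice, in which the raw outputs of a model are passed to the loss. Familiar examples suggest that the choice is harmless. A Lipschitz loss extends beyond its domain by a penalty, and the softmax converts the log loss on the simplex into an unconstrained convex loss of the same dimension.

Cao et al. [2026] met this issue when proving that their 2-dimensional surrogate for classification with rejection is optimal. The available lower bound concerned unconstrained losses. They therefore proved that, for a finite task, a 1-dimensional constrained surrogate can always be made unconstrained (their Theorem 32).

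In this work, we study how far that equivalence extends. Section 3 shows that in dimension one it holds for every target, if the surrogate may be unbounded below. Section 4 develops a lower bound that distinguishes the two conventions. Section 5 applies it to the loss
$$\ell(u,y)=-\log(1-\langle u,y\rangle),\qquad \|u\|\le1,\quad \|y\|=1,$$
for which we rule out unconstrained convex surrogates of every finite dimension. This is the loss of Kelly betting with vector outcomes [Kelly, 1956, Orabona and Pál, 2016]. Thus this problem has no analogue of the softmax, however many outputs are allowed. Section 6 gives separations with finitely many labels. Table 1 collects the results.

| Target | Labels | Constrained dimension | Unconstrained dimension |
|---|---|---|---|
| Betting on the disk (Theorem 13) | infinitely many | $2$ | $\infty$ |
| Mixtures of bets (Theorem 15) | $K$ | $2$ | between $K/2$ and $K-1$ |
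| Countably many predictions (Theorem 16) | $K$ | $\le2$ | $\ge K/2$ (†) |
| Log-optimal portfolio (Theorem 17) | $2n+1$ | $\le n$ | $\ge 3n/2$ (†) |

Table 1: Entries marked (†) concern surrogates that are bounded below. All four targets have infinitely many predictions.

**Related work.** The standard lower bounds are the feasible subspace bound [Ramaswamy and Agarwal, 2016] and the flat bound [Finocchiaro et al., 2021]. The former was recently applied to the Jaccard loss by Zhang [2026]. Both extract linear equations from the optimality condition at one distribution, and our Lemma 9 is a version of that argument. For the betting loss it yields at most 2. Our contribution is to follow the rank of the optimality condition as labels enter the support one at a time. Jia [2026] separates a different pair of notions, identification and identifiable elicitation. Convex reparametrizations of losses on the simplex are studied through composite losses [Williamson et al., 2016] and Fenchel–Young losses [Blondel et al., 2020]. We know of no earlier unbounded gap between the constrained and unconstrained dimensions.

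## 2 Preliminaries

The label set $\mathcal Y$ may be infinite. A *weight* is a nonzero, finitely supported function $\eta:\mathcal Y\to[0,\infty)$. Rescaling does not change minimizers, so weights stand for finitely supported distributions. We identify the weights with support $S$ with $\mathbb R^S_{>0}$, and write $\delta_y$ for the unit mass at $y$. The risk of a loss $\ell$ is $R_\ell(u,\eta):=\sum_{y\in\operatorname{supp}\eta}\eta_y\ell(u,y)$. We abbreviate $\ell(\cdot,y)$ to $\ell_y$. Norms are Euclidean, $\mathbb D$ is the closed unit disk, and $\mathbb S$ is the unit circle.

### 2.1 Calibrated Surrogate Losses and Their Domains

A $d$-dimensional *surrogate* is a loss $L:\mathcal C\times\mathcal Y\to\mathbb R$ on a convex set $\mathcal C\subseteq\mathbb R^d$ such that every $L_y$ is convex. It is *unconstrained* if $\mathcal C=\mathbb R^d$, and *bounded below* if every $L_y$ is.

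**Definition 1** (Calibration)**.** *Let $\ell$ be a target loss with prediction space $\mathcal U$, and let $\psi:\mathcal C\to\mathcal U$ be a link. The pair $(L,\psi)$ is* calibrated *w.r.t. $\ell$ if, for every weight $\eta$, the link maps each minimizing sequence of $R_L(\cdot,\eta)$ to a minimizing sequence of $R_\ell(\cdot,\eta)$.*

For finite $\mathcal U$ and $\mathcal Y$, this is equivalent to Definition 3 of Cao et al. [2026]. As there, distributions that give some labels zero mass are included. The link is arbitrary, and the surrogate infimum may be unattained or equal to $-\infty$.

**Definition 2** (Constrained and Unconstrained Dimensions)**.** *$\mathrm{CC}(\ell)$ is the least dimension of a surrogate calibrated w.r.t. $\ell$, and $\mathrm{UC}(\ell)$ is the least dimension of an unconstrained one. The value is $\infty$ if no such surrogate exists.*

### 2.2 Convex Targets

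**Definition 3** (Convex Target)**.** *A target $\ell$ is* convex *if $\mathcal U\subset\mathbb R^n$ is compact and convex with nonempty interior, and every $\ell_y:\mathcal U\to(-\infty,\infty]$ is continuous, convex, and finite on the interior. We write $\Gamma(\eta):=\operatorname{Argmin}_{u\in\mathcal U}R_\ell(u,\eta)$.*

Restricted to the interior of $\mathcal U$, such a target is its own surrogate, so $\mathrm{CC}(\ell)\le n$. Two standard constructions bound the unconstrained dimension.

**Lemma 4.**

*(a) If $\ell$ has a $d$-dimensional calibrated surrogate with closed domain and every $L_y$ Lipschitz, then $\mathrm{UC}(\ell)\le d$.*

*(b) A convex target with $K$ labels has a nonnegative unconstrained calibrated surrogate of dimension $K-1$ whose risks all have unique minimizers.*

## 3 Constraints Save Nothing in Dimension One

We first remove the finiteness assumptions from Theorem 32 of Cao et al. [2026]. Appendix A contains the proofs of this result and of Lemma 4.

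**Theorem 5.** *For every target loss, $\mathrm{CC}(\ell)\le1$ implies $\mathrm{UC}(\ell)\le1$.*

The proof stretches the domain onto $\mathbb R$, carries the slopes of the loss along, and integrates them again. The resulting loss may be unbounded below, and Theorem 17 shows that this cannot always be avoided. In two dimensions, a stretched gradient field need not be a gradient field. The following sections show that no other construction can replace this one.

## 4 A Lower Bound through Barrier Labels

This section proves a lower bound for unconstrained surrogates of a convex target $\ell$. The proofs are in Appendix B.

### 4.1 Flat Rank and Barrier Depth

We start from the quantity behind the existing lower bounds.

**Definition 6** (Flat Rank)**.** *Let $\eta$ have support $S$. The* flat rank *$r(\eta)$ is the least codimension of a linear subspace $V\subseteq\mathbb R^S$ with the following property: for each $v\in V$ there is $\epsilon>0$ such that $\eta\pm\epsilon v\in\mathbb R^S_{>0}$ and $\Gamma(\eta+\epsilon v)\cap\Gamma(\eta-\epsilon v)\ne\emptyset$.*

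The flat rank ignores labels outside the support. We add a quantity that depends on them.

**Definition 7** (Barrier Label and Depth)**.** *Let $\eta$ have support $S$. A label $y\notin S$ is a* barrier *at $\eta$ if $\Gamma(\eta)\cap\Gamma(\eta')=\emptyset$ for every weight $\eta'$ with support $S\cup\{y\}$.*

*Every weight has* depth *at least $0$. The weight $\eta$ has depth at least $m+1$ if there are a barrier $y$ at $\eta$ and weights $\eta^k\to\eta$, each with support $S\cup\{y\}$ and depth at least $m$.*

Any positive mass on a barrier label rules out the current optimal predictions, however the other labels are reweighted. Large depth means that this can happen repeatedly under arbitrarily small changes of the distribution.

To cover surrogates that are unbounded below, we use the following condition at a weight $\eta$.

**(N)** For every finite $S\supseteq\operatorname{supp}\eta$, no single prediction is optimal throughout a nonempty open subset of $\mathbb R^S_{>0}$.

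**Theorem 8.** *Let $(L,\psi)$ be a $d$-dimensional unconstrained surrogate calibrated w.r.t. a convex target, and let $\eta$ have depth at least $m$. Suppose that $L$ is bounded below or that (N) holds at $\eta$. Then*
$$d\ge r(\eta)+m/2.$$
*If, in addition, $\operatorname{Argmin}R_L(\cdot,\eta)$ is nonempty and bounded, then $d\ge r(\eta)+m$.*

### 4.2 Optimality Certificates and Their Rank

The theorem reduces to the case $L\ge0$. In this subsection, $L$ is a nonnegative unconstrained calibrated surrogate, and $B(\eta):=\inf_\theta R_L(\theta,\eta)$.

Let $L_s^*$ be the convex conjugate of $L_s$. Since all $L_s$ are finite, the formula for the conjugate of a sum [Rockafellar, 1970, Theorem 16.4] gives, for $\eta$ with support $S$,
$$R_L(\cdot,\eta)^*(v)=\min\Big\{\sum_{s\in S}\eta_sL_s^*(g_s):\ \sum_{s\in S}\eta_sg_s=v\Big\}.\tag{1}$$
At $v=0$ the value is $-B(\eta)$. We call a minimizer $(g_s)_{s\in S}$ at $v=0$ a *certificate* for $\eta$. Certificates exist even when the risk has no minimizer. The *rank* of a certificate is $\dim\operatorname{span}\{g_s\}$, and $\rho(\eta)$ denotes the least rank of a certificate for $\eta$.

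**Lemma 9.** *If $B(\eta+\eta')=B(\eta)+B(\eta')$, then $\Gamma(\eta)\cap\Gamma(\eta')\neq\emptyset$. Moreover, $\rho(\eta)\ge r(\eta)$ for every weight $\eta$.*

Minimizers can escape to infinity, as they do for the softmax. We account for this with the cone and subspace
$$\mathcal K_S:=\Big\{\sum_{s\in S}\lambda_sg_s:\lambda_s\ge0,\ g_s\in\operatorname{dom}L_s^*\Big\},\qquad E_S:=\mathcal K_S\cap(-\mathcal K_S).$$
The subspace $E_S$ increases with $S$. Restricting to it is a form of facial reduction [Borwein and Wolkowicz, 1981]. The next lemma is the key step.

**Lemma 10** (Rank Increment)**.** *Let $\eta$ have support $S$, let $y\notin S$, and let $\eta^k\to\eta$ have support $S\cup\{y\}$.*

*(a) For all large $k$, we have $\rho(\eta^k)\ge\rho(\eta)$.*

*(b) If $y$ is a barrier at $\eta$ and $E_{S\cup\{y\}}=E_S$, then $\rho(\eta^k)\ge\rho(\eta)+1$ for all large $k$.*

The reason for (b) is that a finite convex function has a subgradient at every point. If the subgradient of $L_y$ lay in the span of the certificate, we could add mass to $y$ and cancel its effect by reweighting $S$. The minimizer would stay in place, which a barrier forbids. Hence each barrier increases $\rho$ or $\dim E_S$, and neither can exceed $d$. A constrained loss avoids this argument because $L_y$ can have infinite slope at the boundary of its domain.

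## 5 An Infinite Gap for Betting on the Disk

We now find 2-dimensional targets of unbounded depth. The proofs are in Appendix C.

### 5.1 Barriers on the Circle

Consider a convex target with $\mathcal U\subseteq\mathbb D$ and $0\in\operatorname{int}\mathcal U$, and fix two labels $a,b$.

**Definition 11.** *A label $y$ is* smooth *at $u\in\mathcal U$ if $\ell_y$ agrees near $u$ with a $C^1$ function on an open subset of $\mathbb R^2$. It is* steep *at $\omega\in\mathcal U\cap\mathbb S$ if $\ell_y(\omega)=\infty$ or*
$$\lim_{t\downarrow0}\frac{\ell_y((1-t)\omega)-\ell_y(\omega)}{t}=-\infty.$$
*A weight $\eta$ is* pressed *at $\omega\in\mathcal U\cap\mathbb S$ if the following hold:*

- *its support contains $a,b$ and consists of labels smooth at $\omega$;*
- *$\nabla\ell_a(\omega)$ and $\nabla\ell_b(\omega)$ are linearly independent;*
- *$\nabla R_\ell(\omega,\eta)=-\lambda\omega$ for some $\lambda>0$.*

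The optimal prediction for a pressed weight lies on the circle, and the labels $a,b$ let us move it along the circle.

**Lemma 12.** *Let $\eta$ be pressed at $\omega$, and let $y$ be steep at $\omega$.*

*(a) We have $\Gamma(\eta)=\{\omega\}$, and $y$ is a barrier at $\eta$.*

*(b) Suppose that $\omega_k\to\omega$ in $\mathcal U\cap\mathbb S$ and that $y$ is smooth at each $\omega_k$. Then $r(\eta)\ge1$. Moreover, for large $k$ there are weights $\eta^k\to\eta$ with support $\operatorname{supp}\eta\cup\{y\}$ such that $\eta^k$ is pressed at $\omega_k$.*

*(c) Suppose that $\mathcal U=\mathbb D$, that every label is smooth or steep at every point, and that $\nabla\ell_a,\nabla\ell_b$ are independent wherever both labels are smooth. Then (N) holds at $\eta$.*

### 5.2 A Dichotomy for Betting Losses

Let $\phi:(0,\infty)\to\mathbb R$ be convex and continuously differentiable with $\phi'<0$. Set $\phi(0):=\lim_{t\downarrow0}\phi(t)$. For a dense set $\mathcal Y\subseteq\mathbb S$, which may be countable, define
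$$\ell^\phi(u,y):=\phi(1-\langle u,y\rangle),\qquad u\in\mathbb D,\quad y\in\mathcal Y.$$
Here $1-\langle u,y\rangle$ is the wealth after the bet $u$, and $-\phi$ is a utility. The disk is exactly the set of bets that cannot lead to debt.

**Theorem 13.** *If $\phi'(0+)$ is finite, then $\mathrm{UC}(\ell^\phi)\le2$. If $\phi'(0+)=-\infty$, then*
$$\mathrm{CC}(\ell^\phi)=2\qquad\text{and}\qquad\mathrm{UC}(\ell^\phi)=\infty.$$

*Proof sketch.* When the optimal bet is $\omega\in\mathcal Y$, the outcome $y=\omega$ leaves zero wealth and is a barrier. We move the optimal bet to a nearby point of $\mathcal Y$ and give $y$ so little mass that the bet stays on the circle. The new bet has a barrier of its own, and the process never ends. □

The second case includes $\phi(t)=-\log t$ and the bounded loss given by $\phi(t)=-\sqrt t$. Combining it with Lemma 4(a) gives a statement about constrained surrogates too.

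**Corollary 14.** *If $\phi'(0+)=-\infty$, then $\ell^\phi$ has no finite-dimensional calibrated surrogate with closed domain and every $L_y$ Lipschitz. This holds even if the Lipschitz constant depends on $y$.*

## 6 Gaps with Finitely Many Labels

With $K$ labels, Lemma 4(b) limits the unconstrained dimension to $K-1$. We show that a 2-dimensional target can come within a factor of two of this limit. The proofs are in Appendix D.

### 6.1 Dimension Two versus Linear Dimension

Fix $K\ge3$ and put $m:=K-2$. For $j\ge1$, let
$$T_j:=\Big\{\sum_{i\in I}3^{-i}: I\subset\{1,2,\dots\},\ |I|<j\Big\},\qquad Z_j:=\{(\cos t,\sin t):t\in T_j\}.$$
These sets are nested, countable and compact. Each point of $Z_j\setminus Z_{j-1}$ is a limit of points of $Z_{j+1}\setminus Z_j$, where $Z_0:=\emptyset$.

The labels are $a:=(-1,1)/\sqrt2$, $b:=(-1,-1)/\sqrt2$, and $1,\dots,m$. Choose a probability distribution $p_j$ on $Z_j$ that gives every point positive mass. For $u\in\mathbb D$, define
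$$\ell_a(u):=\langle u,a\rangle,\qquad\ell_b(u):=\langle u,b\rangle,\qquad\ell_j(u):=-\sum_{\omega\in Z_j}p_j(\omega)\sqrt{1-\langle u,\omega\rangle}.\tag{2}$$

**Theorem 15.** *The bounded target (2) satisfies $\mathrm{CC}(\ell)=2$ and $K/2\le\mathrm{UC}(\ell)\le K-1$. Among unconstrained calibrated surrogates whose risks all have nonempty bounded sets of minimizers, the least dimension is exactly $K-1$.*

A piecewise affine variant shows that a continuum of predictions is not needed.

**Theorem 16.** *For every $K\ge3$, there is a bounded target with $K$ labels and countably many predictions such that:*

- *it has a nonnegative 2-dimensional surrogate on a compact domain for which the target excess risk is at most three times the surrogate excess risk;*
- *every unconstrained calibrated surrogate that is bounded below has dimension at least $K/2$.*

### 6.2 Log-optimal Portfolios

A smaller gap occurs in an ordinary portfolio problem. Let $\mathcal U:=\{u\in\mathbb R^n_{\ge0}:\sum_iu_i\le1\}$ describe the fractions of wealth placed in $n$ risky assets. There are $2n+1$ outcomes: all risky assets halve, asset $i$ doubles, or only asset $i$ retains its value. Their losses are
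$$\ell_0(u):=-\log\Big(1-\tfrac12\sum_iu_i\Big),\qquad\ell_i(u):=-\log(1+u_i),\qquad\ell_{i'}(u):=-\log u_i.\tag{3}$$

**Theorem 17.** *The target (3) has $\mathrm{CC}(\ell)\le n$. Every unconstrained calibrated surrogate that is bounded below has dimension at least $3n/2$. Among those whose risks all have nonempty bounded sets of minimizers, the least dimension is exactly $2n$.*

For $n=1$, this shows that Theorem 5 cannot preserve nonnegativity, even with three labels.

**Remark 18** (Indirect Elicitation)**.** *The lower bounds also hold for indirect elicitation, in which every surrogate risk has a minimizer and the link maps all minimizers into $\Gamma(\eta)$. Such a surrogate is bounded below. For these surrogates, calibration enters the proofs only through the first assertion of Lemma 9, which follows equally by taking an exact minimizer for $\eta+\eta'$.*

## 7 Conclusions

The equivalence between constrained and unconstrained surrogates extends to all targets in dimension one, if losses may be unbounded below. For targets with infinitely many predictions, it fails in dimension two. Removing the constraint can then require $\Theta(K)$ dimensions with $K$ labels, and no finite dimension suffices for log-wealth betting on the circle.

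We have not settled whether the two dimensions agree for targets with finitely many predictions, which is the setting of Cao et al. [2026]. Such real-valued targets have no barrier labels, because $\Gamma(\eta+\epsilon\delta_y)\subseteq\Gamma(\eta)$ for small $\epsilon$, so a different argument would be needed. It is also open whether the factor $1/2$ in Theorem 8 can be removed.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 4

*Proof.* (a) Let $\Lambda_y$ be a Lipschitz constant of $L_y$, and let $\Pi$ be the projection onto $\mathcal C$. Define
$$L'(\theta,y):=\inf_{c\in\mathcal C}\{L(c,y)+\Lambda_y\|\theta-c\|\}+\Lambda_y\|\theta-\Pi\theta\|.$$
The first term is a convex $\Lambda_y$-Lipschitz extension of $L_y$, and the second is convex. Thus $L'(\theta,y)\ge L(\Pi\theta,y)$, with equality on $\mathcal C$. Projection therefore maps minimizing sequences for $L'$ to minimizing sequences for $L$, so $(L',\psi\circ\Pi)$ is calibrated.

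(b) Use $L(\theta,y):=\|\theta-\delta_y\|^2$ on the affine hull of the probability simplex, which is a copy of $\mathbb R^{K-1}$. Let $\Pi$ be the projection onto the simplex, and choose $\psi(\theta)\in\Gamma(\Pi\theta)$. Add a constant to make $\ell\ge0$.

If $(\theta_k)$ is minimizing for a distribution $\eta$, then $\eta^k:=\Pi\theta_k\to\eta$. For every $u\in\operatorname{int}\mathcal U$,
$$R_\ell(\psi(\theta_k),\eta)\le(1+o(1))R_\ell(\psi(\theta_k),\eta^k)\le(1+o(1))R_\ell(u,\eta^k)\to R_\ell(u,\eta).$$
By continuity, the infimum over the interior equals the minimum over $\mathcal U$. □

### A.2 Proof of Theorem 5

*Proof.* Let $(L,\psi)$ be calibrated on an interval $\mathcal C$. If $\mathcal C$ is a point, use a constant loss and link. Otherwise, take an increasing homeomorphism $\sigma:\mathbb R\to\operatorname{int}\mathcal C$ and set
$$L'(\theta,y):=\int_0^\theta\partial_+L_y(\sigma(t))\,dt,$$
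where $\partial_+$ is the right derivative. The integrand is finite and nondecreasing, so $L'_y$ is finite and convex.

Fix $\eta$, and let $q:=\partial_+R_L(\cdot,\eta)$ on $\operatorname{int}\mathcal C$. Put $\alpha:=\sup\{q<0\}$ and $\beta:=\inf\{q>0\}$. If the first set is empty, take $\alpha:=\inf\mathcal C$, and if the second is empty, take $\beta:=\sup\mathcal C$.

Let $(\theta_k)$ be minimizing for $R_{L'}(\cdot,\eta)$. Suppose that $c'<c$ are interior points with $q(c)<0$. Then $R_{L'}(\cdot,\eta)$ is strictly decreasing up to $\sigma^{-1}(c)$, so eventually $\sigma(\theta_k)>c'$. Together with the symmetric argument, this places every cluster point of $\sigma(\theta_k)$, in the extended real line, in $[\alpha,\beta]$.

The restriction of $R_L(\cdot,\eta)$ to $\operatorname{int}\mathcal C$ extends continuously to the two endpoints, with extended real values. On $[\alpha,\beta]$, this extension equals the infimum over $\operatorname{int}\mathcal C$. By convexity, that is also the infimum over $\mathcal C$. Hence $(\sigma(\theta_k))$ is minimizing for $L$, and $(L',\psi\circ\sigma)$ is calibrated. □

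## B Proofs for Section 4

Besides (1), we use three facts from Rockafellar [1970].

- **(F1)** For a finite convex function $f$ on a Euclidean space, the following are equivalent: $0\in\operatorname{int}\operatorname{dom}f^*$; all sublevel sets of $f$ are bounded; $\operatorname{Argmin}f$ is nonempty and bounded (Corollary 14.2.2 and Theorem 27.1).
- **(F2)** The subdifferential of such a function has a closed graph and is bounded on bounded sets (Theorems 24.4 and 24.7).
- **(F3)** For a nonempty closed convex set $\mathcal P$, the dual cone of $\{w:\inf_{x\in\mathcal P}\langle w,x\rangle>-\infty\}$ is the recession cone of $\mathcal P$ (Corollary 14.2.1).

When $L\ge0$, we have $L_s^*(0)\le0$, so $0\in\operatorname{dom}L_s^*$. We also need the following observation:
$$v_s\in\mathcal K_S\ \text{ for all }s,\quad\sum_sv_s\in E_S\quad\Longrightarrow\quad v_s\in E_S\ \text{ for all }s.\tag{4}$$
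Indeed, $-v_s=-\sum_tv_t+\sum_{t\ne s}v_t$ belongs to the convex cone $\mathcal K_S$. In particular, every vector of a certificate for a weight supported within $S$ lies in $E_S$.

### B.1 Proof of Lemma 9

*Proof.* Under the stated equality, the surrogate excess risk for $\eta+\eta'$ is the sum of those for $\eta$ and $\eta'$. A minimizing sequence $(\theta_k)$ for $\eta+\eta'$ is therefore minimizing for both. By calibration and continuity, any cluster point of $\psi(\theta_k)$ in the compact set $\mathcal U$ belongs to $\Gamma(\eta)\cap\Gamma(\eta')$.

Next, let $(g_s)$ be a certificate of rank $\rho(\eta)$. The subspace $V:=\{v:\sum_sv_sg_s=0\}$ has codimension $\rho(\eta)$. For $v\in V$ and small $\epsilon>0$, (1) gives
$$B(\eta\pm\epsilon v)\ge-\sum_s(\eta_s\pm\epsilon v_s)L_s^*(g_s).$$
Adding the two inequalities yields $B(\eta+\epsilon v)+B(\eta-\epsilon v)\ge B(2\eta)$. The reverse inequality always holds, so the first assertion applies to $\eta\pm\epsilon v$. Thus $r(\eta)\le\rho(\eta)$. □

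### B.2 Proof of Lemma 10

*Proof.* Write $S':=S\cup\{y\}$, and let $(g_s^k)_{s\in S'}$ be a certificate of least rank for $\eta^k$. It suffices to show that every subsequence has a further subsequence along which the claimed inequality holds.

(a) For $M\ge0$, put $c_M:=\max\{L_s(\theta):s\in S',\ \|\theta\|\le M\}$. Then
$$L_s^*(g)\ge M\|g\|-c_M,\qquad\sum_{s\in S'}\eta^k_sL_s^*(g_s^k)=-B(\eta^k)\le0.$$
Taking $M=1$ shows that $g_s^k$ is bounded for each $s\in S$. Taking $M=0$ for $s\in S$ and an arbitrary $M>0$ for $y$ gives
$$M\eta_y^k\|g_y^k\|\le\eta_y^kc_M+c_0\sum_{s\in S}\eta_s^k.$$
Letting $k\to\infty$ and then $M\to\infty$, we obtain $\eta_y^kg_y^k\to0$.

Pass to a subsequence along which $g_s^k\to g_s$ for $s\in S$. Then $\sum_{s\in S}\eta_sg_s=0$. Nonnegativity gives $B(\eta^k)\ge\min_{s\in S}(\eta_s^k/\eta_s)\,B(\eta)$. By lower semicontinuity of the conjugates,
$$\sum_{s\in S}\eta_sL_s^*(g_s)\le\liminf_k\big(-B(\eta^k)+\eta_y^kc_0\big)\le-B(\eta).$$
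So $(g_s)_{s\in S}$ is a certificate for $\eta$ and has rank at least $\rho(\eta)$. Since matrix rank is lower semicontinuous, (a) follows.

(b) Write $E:=E_S=E_{S'}$. For $s\in S'$ and $\theta\in E$, define
$$\bar L_s(\theta):=\sup_{g\in E}\{\langle g,\theta\rangle-L_s^*(g)\}.$$
We have $0\le-L_s^*(0)\le\bar L_s\le L_s$ on $E$, so $\bar L_s$ is finite and convex. Its conjugate on $E$ is the restriction of $L_s^*$, because that restriction is closed, proper and convex. By (1) and (4), the losses $\bar L$ and $L$ have the same infimal risk and the same certificates for every weight supported within $S'$.

We claim that $R_{\bar L}(\cdot,\eta)$ has bounded sublevel sets. By (1), the domain of its conjugate is the convex set
$$P:=\sum_{s\in S}\eta_s(\operatorname{dom}L_s^*\cap E).$$
Any $v\in E=E_S$ can be written as $\sum_{s\in S}\lambda_sh_s$ with $\lambda_s\ge0$ and $h_s\in\operatorname{dom}L_s^*$. By (4), we may take every $h_s$ in $E$. Each domain is convex and contains $0$, so $tv\in P$ for small $t>0$. Hence $0$ is interior to $P$ in $E$, and (F1) proves the claim.

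For large $k$, we have $R_{\bar L}(\cdot,\eta^k)\ge\frac12R_{\bar L}(\cdot,\eta)$, and the values $R_{\bar L}(0,\eta^k)$ are bounded. Thus $R_{\bar L}(\cdot,\eta^k)$ has a minimizer $\theta^k$, and these minimizers are bounded. Furthermore,
$$\sum_{s\in S'}\eta_s^k\big[\bar L_s(\theta^k)+L_s^*(g_s^k)-\langle g_s^k,\theta^k\rangle\big]=B(\eta^k)-B(\eta^k)=0.$$
Every bracket is nonnegative and therefore zero. This means that $g_s^k\in\partial\bar L_s(\theta^k)$.

By (F2), along a subsequence we have $\theta^k\to\theta$ and $g_s^k\to g_s\in\partial\bar L_s(\theta)$ for all $s\in S'$, now including $y$. In the limit, $\sum_{s\in S}\eta_sg_s=0$. So $\theta$ minimizes $R_{\bar L}(\cdot,\eta)$, and $(g_s)_{s\in S}$ is a certificate for $\eta$.

Suppose that $g_y=\sum_{s\in S}\beta_sg_s$ for some real numbers $\beta_s$. For small $\epsilon>0$, the weight
$$\eta':=\eta+\epsilon\Big(\delta_y-\sum_{s\in S}\beta_s\delta_s\Big)$$
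has support $S'$ and satisfies $\sum_{s\in S'}\eta'_sg_s=0$. Then $\theta$ also minimizes $R_{\bar L}(\cdot,\eta')$, so $B(\eta+\eta')=B(\eta)+B(\eta')$. Lemma 9 gives $\Gamma(\eta)\cap\Gamma(\eta')\ne\emptyset$, which contradicts the assumption that $y$ is a barrier.

Hence $(g_s)_{s\in S'}$ has rank at least $\rho(\eta)+1$. The same holds for $(g_s^k)_{s\in S'}$ far enough along the subsequence. □

### B.3 Proof of Theorem 8

*Proof.* **Surrogates that are bounded below.** Add a constant to each $L_y$ to make $L\ge0$. Put
$$\Phi(\eta):=\rho(\eta)+\dim E_{\operatorname{supp}\eta}.$$
Certificates lie in $E_{\operatorname{supp}\eta}$, so $2\rho(\eta)\le\Phi(\eta)\le2d$.

Take $y$ and $\eta^k$ as in Definition 7. If the subspace grows when $y$ is added, Lemma 10(a) gives $\Phi(\eta^k)\ge\Phi(\eta)+1$ for large $k$. If it does not, Lemma 10(b) gives the same inequality. Repeating this $m$ times and applying Lemma 9 yields $2d\ge2r(\eta)+m$.

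If the set of minimizers at $\eta$ is nonempty and bounded, then (F1) and (1) give $E_{\operatorname{supp}\eta}=\mathbb R^d$. The subspace cannot grow, so Lemma 10(b) applies at all $m$ steps, and $d\ge r(\eta)+m$.

**Arbitrary surrogates under (N).** We first show that $B$ is finite on $\mathbb R_{>0}^S$ for every finite $S\supseteq\operatorname{supp}\eta$. The set of weights in this orthant with $B>-\infty$ is convex. If it is a proper subset, it is not dense, so it misses an open ball around some $\eta'\in\mathbb R^S_{>0}$.

Let $\mathcal P$ be the closure of the convex set
$$\{x\in\mathbb R^S:\text{there is }\theta\text{ with }x_s\ge L_s(\theta)\text{ for all }s\in S\}.$$
For positive $w$, we have $B(w)=\inf_{x\in\mathcal P}\langle w,x\rangle$. By separation and (F3), $\mathcal P$ has a recession direction $v$ with $\langle\eta',v\rangle<0$. Fix $x\in\mathcal P$, and choose $\theta_k$ with $L_s(\theta_k)\le x_s+kv_s+1$ for all $s\in S$. Then $R_L(\theta_k,w)\to-\infty$ for all $w$ in a neighborhood of $\eta'$. By calibration, a cluster point of $\psi(\theta_k)$ is optimal throughout that neighborhood, which contradicts (N).

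Now define the linear map $Aw:=w+(\sum_sw_s)\eta$ and the losses
$$\tilde L_y:=R_L(\cdot,A\delta_y),\qquad\tilde\ell_y:=R_\ell(\cdot,A\delta_y).$$
Their risks at $w$ are the original risks at $Aw$. Hence $(\tilde L,\psi)$ is calibrated w.r.t. the convex target $\tilde\ell$. By the finiteness just proved, $\tilde L$ is bounded below.

For finite $S\supseteq\operatorname{supp}\eta$, the map $A$ is a linear automorphism of $\mathbb R^S$. It maps $\mathbb R^S_{>0}$ into itself and fixes the coordinates outside $\operatorname{supp}\eta$. Let $w\in\mathbb R^S_{>0}$. A barrier $y$ for $\ell$ at $Aw$ is then a barrier for $\tilde\ell$ at $w$. If $w^k\to Aw$ have support $S\cup\{y\}$, then $A^{-1}w^k\to w$, and for large $k$ these are weights with the same support. By induction, if $Aw$ has depth at least $m$ for $\ell$, then $w$ has depth at least $m$ for $\tilde\ell$.

Since $A\eta$ is a positive multiple of $\eta$, the weight $\eta$ has depth at least $m$ for $\tilde\ell$, and its set of surrogate minimizers is unchanged. Moreover, $A$ maps any subspace admissible in Definition 6 for $\tilde\ell$ to one admissible for $\ell$, so the flat rank does not decrease. The first part, applied to $\tilde L$, completes the proof. □

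## C Proofs for Section 5

### C.1 Proof of Lemma 12

*Proof.* We first observe that $\omega'\notin\Gamma(\eta')$ whenever the support of $\eta'$ contains a label steep at $\omega'$. If the risk at $\omega'$ is infinite, then $0$ is a better prediction. Otherwise, convexity gives
$$\frac{\ell_s((1-t)\omega')-\ell_s(\omega')}{t}\le\ell_s(0)-\ell_s(\omega'),\qquad 0<t\le1,\tag{5}$$
for every label $s$ in the support. The corresponding quotient of the risk therefore tends to $-\infty$.

(a) For $u\in\mathcal U\setminus\{\omega\}$, convexity gives
$$R_\ell(u,\eta)\ge R_\ell(\omega,\eta)+\lambda(1-\langle u,\omega\rangle)>R_\ell(\omega,\eta).$$
So $\Gamma(\eta)=\{\omega\}$. The steep label $y$ is not smooth at $\omega$, so it lies outside the support. By the observation, it is a barrier.

(b) Choose $\epsilon_k>0$ with $\epsilon_k(1+\|\nabla\ell_y(\omega_k)\|)\to0$. Set $\eta_y^k:=\epsilon_k$ and $\eta_s^k:=\eta_s$ for $s\notin\{a,b,y\}$. Determine $\eta_a^k$ and $\eta_b^k$ from
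$$\eta_a^k\nabla\ell_a(\omega_k)+\eta_b^k\nabla\ell_b(\omega_k)=-\lambda\omega_k-\epsilon_k\nabla\ell_y(\omega_k)-\sum_{s\in\operatorname{supp}\eta\setminus\{a,b\}}\eta_s\nabla\ell_s(\omega_k).$$
This $2\times2$ system converges to a nonsingular system with solution $(\eta_a,\eta_b)$. For large $k$ it therefore has a unique solution, which is positive and converges to $(\eta_a,\eta_b)$. The resulting weight $\eta^k$ is pressed at $\omega_k$.

For the flat rank, note that $\omega_k\ne\omega$. Pass to a subsequence along which $(\omega_k-\omega)/\|\omega_k-\omega\|\to\tau$, where $\tau\perp\omega$. Choose $v$ supported on $\{a,b\}$ with $\sum_sv_s\nabla\ell_s(\omega)=\tau$. A prediction optimal for both $\eta\pm\epsilon v$ is optimal for $\eta$, so it must be $\omega$. However,
$$\frac{R_\ell(\omega_k,\eta-\epsilon v)-R_\ell(\omega,\eta-\epsilon v)}{\|\omega_k-\omega\|}\to-\epsilon<0.$$
Thus the whole space is not admissible in Definition 6, and $r(\eta)\ge1$.

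(c) Suppose that $u$ is optimal throughout a nonempty open subset of $\mathbb R^S_{>0}$, where $a,b\in S$. By the observation, no label of $S$ is steep at $u$, so all are smooth there. Let $\tau$ be a unit tangent to $\mathbb S$ at $u$ if $u\in\mathbb S$, and any unit vector otherwise. Optimality gives $\sum_sw_s\langle\nabla\ell_s(u),\tau\rangle=0$ for an open set of weights $w$. Hence both $\nabla\ell_a(u)$ and $\nabla\ell_b(u)$ are orthogonal to $\tau$, which contradicts their independence. □

### C.2 Proof of Theorem 13

*Proof.* If $\phi'(0+)$ is finite, each $\ell^\phi_y$ is Lipschitz on $\mathbb D$, and Lemma 4(a) applies.

Assume that $\phi'(0+)=-\infty$. A label $y$ is steep at the point $y$ and smooth at every other point of $\mathbb D$. Its gradient at a smooth point is a positive multiple of $y$.

Choose linearly independent $a,b\in\mathcal Y$. By density, some $\omega^0\in\mathcal Y$ is a combination of $-a$ and $-b$ with positive coefficients. Hence some weight $\eta^0$ with support $\{a,b\}$ is pressed at $\omega^0$.

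We claim that every weight pressed at a point $\omega\in\mathcal Y$ has depth at least $m$, for every $m$. The case $m=0$ is immediate. For the inductive step, the label $y=\omega$ is a barrier by Lemma 12(a). Choose $\omega_k\in\mathcal Y\setminus\{\omega\}$ converging to $\omega$. Lemma 12(b) gives approximating weights pressed at $\omega_k$, and the induction hypothesis applies to them.

Condition (N) holds at $\eta^0$ by Lemma 12(c). Theorem 8 therefore gives $d\ge m/2$ for every $m$, so $\mathrm{UC}(\ell^\phi)=\infty$. Finally, $\mathrm{CC}(\ell^\phi)\le2$, and Theorem 5 excludes $\mathrm{CC}(\ell^\phi)\le1$. □

## D Proofs for Section 6

### D.1 Helper Lemma

The sets $T_j$ are compact because any sequence in $T_j$ has a subsequence with a fixed number of terms, along which each exponent is constant or tends to infinity. All the angles lie in $[0,1/2)$.

**Lemma 19.** *Consider a convex target with labels $a,b,1,\dots,m$, where $Z_{m+1}\subseteq\mathcal U\subseteq\mathbb D$, $0\in\operatorname{int}\mathcal U$, and $\ell_a,\ell_b$ are as in (2). Suppose that each label $j$ is steep on $Z_j$ and smooth on $Z_{m+1}\setminus Z_j$. Then $\eta^0:=\delta_a+\delta_b$ is pressed at $(1,0)$, has depth at least $m$, and satisfies $r(\eta^0)\ge1$.*

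*Proof.* Say that a weight is at *stage $j$* if it has support $\{a,b,1,\dots,j\}$ and is pressed at a point whose angle $t$ is a sum of exactly $j$ distinct powers $3^{-i}$. Since $a+b=-\sqrt2\,(1,0)$, the weight $\eta^0$ is at stage $0$.

Consider a weight at stage $j<m$. Its angle $t$ belongs to $T_{j+1}$, so label $j+1$ is steep there and is a barrier. For large $k$, the angle $t+3^{-k}$ belongs to $T_{j+2}\setminus T_{j+1}$, so label $j+1$ is smooth at the corresponding point. By Lemma 12(b), the weight has flat rank at least $1$ and is a limit of weights at stage $j+1$. Backward induction shows that every weight at stage $j$ has depth at least $m-j$. □

### D.2 Proof of Theorem 15

*Proof.* The series in (2) converges uniformly, so $\ell_j$ is bounded, continuous and convex.

Let $u\in\mathbb D\setminus Z_j$. By compactness of $Z_j$, the quantities $1-\langle u',\omega\rangle$ are bounded away from zero for $\omega\in Z_j$ and $u'$ in a planar neighborhood of $u$. The differentiated series converges uniformly there, so label $j$ is smooth at $u$.

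At a point of $Z_j$, one term of the series is steep. By (5), the difference quotient of the remaining sum is bounded above. So label $j$ is steep there.

Lemma 19 and Lemma 12(c) now apply at $\eta^0$. Theorem 8 gives $d\ge1+m/2=K/2$ in general, and $d\ge1+m=K-1$ when the sets of minimizers are nonempty and bounded. Lemma 4(b) supplies the upper bound $K-1$. Since $K/2>1$, Theorem 5 gives $\mathrm{CC}(\ell)=2$. □

### D.3 Proof of Theorem 16

*Proof.* **An auxiliary convex target.** Let $\mathcal U:=\operatorname{conv}(Z_{m+1}\cup\{a,b\})$. This set is compact, contains $0$ in its interior, and has countably many extreme points.

Choose $\beta>0$ so that the numbers $\beta2^i$, $i\in\mathbb Z$, avoid the countable set $\{1-\langle\omega,\omega'\rangle:\omega,\omega'\in Z_{m+1}\}$. Let $\phi$ interpolate $-\sqrt t$ linearly between these numbers, with $\phi(0)=0$. Then $\phi$ is continuous, convex and decreasing, and $\phi(t)/t\to-\infty$ as $t\downarrow0$. Keep $\ell_a,\ell_b$ from (2), and put
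$$h_j(u):=\max_{\omega\in Z_j}\langle u,\omega\rangle,\qquad\ell_j(u):=\phi(1-h_j(u)).$$
This is a bounded convex target. For $\omega\in Z_j$ we have $\ell_j((1-t)\omega)=\phi(t)$, so label $j$ is steep on $Z_j$.

Now let $\omega\in Z_{m+1}\setminus Z_j$. Comparing ternary digits shows that no element of $T_{m+1}$ is the midpoint of two distinct elements. Hence the angle of $\omega$ lies in a component of $\mathbb R\setminus T_j$ and is not the midpoint of that component. The nearest point of $T_j$ is therefore the same for all nearby angles, and $h_j$ is linear near $\omega$. The number $1-h_j(\omega)$ is positive and is not a breakpoint of $\phi$. Thus label $j$ is smooth at $\omega$.

By Lemma 19 and Theorem 8, every unconstrained surrogate that is bounded below and calibrated for this target has $d\ge K/2$.

**Restriction to countably many predictions.** For each $j$, choose a point $\omega_j\in Z_j$ and a set $I_j$ that is either $\{0\}$ or an interval $[\beta2^i,\beta2^{i+1}]$. These choices define a *cell*
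$$\{u\in\mathcal U:\ h_j(u)=\langle u,\omega_j\rangle\text{ and }1-\langle u,\omega_j\rangle\in I_j\text{ for all }j\}.$$
The countably many cells cover $\mathcal U$. They are compact and convex, and all losses are affine on each of them.

The set $\{u:h_j(u)=\langle u,\omega_j\rangle\}$ is a closed convex cone in the plane, so it is polyhedral. Thus a cell is the intersection of $\mathcal U$ with finitely many half-planes. An extreme point of the cell is either extreme in $\mathcal U$ or an endpoint of the intersection of the cell with one of the bounding lines. Therefore the set $\mathcal V$ of all extreme points of all cells is countable. Our target is the restriction of $\ell$ to $\mathcal V$.

By Carathéodory's theorem, each $u\in\mathcal U$ is a convex combination $\sum_{i=1}^3\lambda_iv_i$ of extreme points of a cell containing it. Let $\psi(u)$ be a point $v_i$ with $\lambda_i\ge1/3$. With $R^*:=\min_{\mathcal U}R_\ell(\cdot,\eta)$, we have
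$$R_\ell(u,\eta)-R^*=\sum_i\lambda_i\big(R_\ell(v_i,\eta)-R^*\big)\ge\tfrac13\big(R_\ell(\psi(u),\eta)-R^*\big).$$
In particular, $R^*$ is attained on $\mathcal V$. After adding a constant, the loss $\ell$ on $\mathcal U$ with link $\psi$ is the required 2-dimensional surrogate.

Because the minimal risks agree, any surrogate calibrated for the target on $\mathcal V$ is also calibrated for the target on $\mathcal U$. The lower bound $K/2$ follows. □

### D.4 Proof of Theorem 17

*Proof.* Say that a weight is at *stage $j$* if two conditions hold. First, its support is $\{0,1,\dots,n\}\cup\{1',\dots,j'\}$. Second, its risk has zero gradient at a point $u$ with
$$u_1,\dots,u_j>0,\qquad u_{j+1}=\dots=u_n=0,\qquad\sum_lu_l<1.$$
The gradient condition reads
$$\eta_i=(1+u_i)\Big(\frac{\eta_0}{2-\sum_lu_l}-\frac{\eta_{i'}}{u_i}\Big),\qquad i=1,\dots,n,\tag{6}$$
where the last fraction is omitted for $i>j$. By strict convexity, $\Gamma(\eta)=\{u\}$. The weight $\eta^0:=2\delta_0+\sum_{i=1}^n\delta_i$ is at stage $0$, with $u=0$.

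At stage $j<n$, the label $(j+1)'$ has infinite loss at $u$, so it is a barrier. Replace $u_{j+1}$ by $1/k$, and give that label mass $1/k^2$. Keep $\eta_0,\eta_{1'},\dots,\eta_{j'}$ fixed, and recompute $\eta_1,\dots,\eta_n$ from (6). For large $k$, this produces weights at stage $j+1$ that converge to $\eta$. Hence $\eta^0$ has depth at least $n$.

If $\eta^0\pm\epsilon v$ share an optimal prediction, that prediction is $0$. Optimality at $0$ requires both vectors $\pm\epsilon\sum_sv_s\nabla\ell_s(0)$ to be coordinatewise nonnegative, so $\sum_sv_s\nabla\ell_s(0)=0$. The gradients $\nabla\ell_1(0),\dots,\nabla\ell_n(0)$ are independent, so $r(\eta^0)\ge n$.

Theorem 8 gives the lower bounds $3n/2$ and $2n$, and Lemma 4(b) attains the latter. The bound $\mathrm{CC}(\ell)\le n$ holds because the target is convex. □
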